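# A Short Proof of the Convergence of AdaGradNorm on $\mathbb R^d$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Nguyen, Ene and Nguyen (2023) established explicit convergence rates for unmodified AdaGradNorm on smooth quasar convex functions over $\mathbb R^d$. Their proof for stochastic gradients goes through seven lemmas. We give a proof with one: Doob's $L^2$ inequality bounds the fourth moment of the largest distance from the iterates to the minimizer. The usual argument for bounded domains then applies. The proof needs no high probability estimate, no decomposition into events and no descent lemma. It also gives a stronger theorem, since weak smoothness suffices and the dependence on the number of iterations is tight under sub-Gaussian noise. We recover the deterministic rates with their original constants.

## 1 Introduction

AdaGradNorm divides each gradient by $b_t$, the square root of the accumulated squared gradient norms. On a bounded domain, its convergence follows in a few lines from a regret bound. On $\mathbb R^d$ that bound involves the distance from the iterates to a minimizer. This distance is hard to control when gradients are noisy, because $b_t$ is correlated with the gradient it divides.

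The main result of Liu et al. (2023) is that the algorithm still has an explicit rate on $\mathbb R^d$. Let $\Delta_T=\sum_{t=1}^T(F(x_t)-F^*)$. Their Theorem 3.1 bounds $\Delta_T$ by an explicit constant when gradients are exact. Their Theorem 3.5 treats the much harder stochastic case. For a smooth quasar convex $F$ and unbiased gradients with sub-Weibull noise of parameters $\sigma,\theta$, it states that

$$
\frac{\mathbb E[\Delta_T]}{T}=O\left(\Big(1+\mathrm{poly}\big(\sigma^2\log^{2\theta}T,\ \log(1+\sigma^2T\log^{2\theta}T)\big)\Big)\Big(\frac1T+\frac{\sigma\log^\theta T}{\sqrt T}\Big)\right). \tag{1}
$$

Their proof (Lemmas A.2–A.8) first bounds $\mathbb E[\Delta_T/b_T]$, using the specially chosen divisor $2b_t-b_0$. Most of the remaining work separates $\Delta_T$ from $b_T$. It consists of a high probability bound on $b_T$ from the descent lemma, a second descent argument for the failure event, a three-factor Hölder inequality and several tail integrals.

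### 1.1 Our Contribution

We prove (1) without forming the ratio $\Delta_T/b_T$, so all of these steps disappear. They are replaced by a moment bound on $\max_t\|x_t-x^*\|$ (Lemma 3.2). The idea is to center the whole normalized step, including its drift. The variance of the resulting martingale is then controlled by the squared step lengths, whose sum is only logarithmic in $b_T$. Apart from Jensen's and the Cauchy–Schwarz inequalities, the only result we quote is Doob's inequality.

The resulting Theorem 3.3 is stronger than (1) in three ways.

- It requires only weak smoothness. Under that assumption, Liu et al. (2023, Theorem A.9) bound $\mathbb E[\sqrt{\Delta_T}]$ but not $\mathbb E[\Delta_T]$.
- It applies to any unbiased noise with finite fourth moments.
- For sub-Gaussian noise it gives $O(\log T/\sqrt T)$, which matches a lower bound of Ou and Wang (2026).

Section 3.1 proves the deterministic theorem. The original proof of that case is already short, and ours only condenses it. Appendix A shortens the proof for deterministic coordinate-wise AdaGrad. We do not treat the last-iterate and accelerated variants of Liu et al., which are different algorithms.

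### 1.2 Related Work

**Adaptive methods on bounded domains.** The regret bound we use goes back to Duchi et al. (2011) and McMahan and Streeter (2010). Levy et al. (2018) combine it with smoothness in a self-bounding argument. Ou and Wang (2026, Theorem 3.14) give a recent version that assumes bounded iterates. The first half of our proof of Theorem 3.3 is this classical argument.

**Unbounded domains.** Li and Orabona (2019) avoid the correlation by omitting the current gradient from $b_t$. Besides Liu et al. (2023), the closest work is Attia and Koren (2023), and the plan of combining a regret bound with a bound on the distance is theirs. They prove high probability rates for smooth convex functions under bounded or sub-Gaussian noise, which may grow with the gradient. Their distance bound uses a decorrelated proxy stepsize, an empirical Bernstein inequality and a union bound over scales, following Carmon and Hinder (2022). Our centering step is an elementary second-moment substitute for those tools. It does not recover their high probability statement.

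Replacing $1/b_t$ by $1/b_{t-1}$ at a telescoping cost appears in Kavis et al. (2022). We take from Liu et al. (2023) the idea of charging this cost to the largest noise term, as well as the linearization of the logarithm in the last step.

**Analysis beyond convexity.** We use quasar convexity as defined by Hinder et al. (2020). For general nonconvex functions, Ward et al. (2019) analyze AdaGradNorm and Wang et al. (2023) give a simplified analysis. Those results bound gradient norms, not the function value gap.

## 2 Preliminaries

Let $F:\mathbb R^d\to\mathbb R$ be differentiable, with a minimizer $x^*$ and minimum value $F^*$. Fix $x_1\in\mathbb R^d$ and $\eta,b_0>0$. At step $t$ the algorithm receives $\widehat g_t=g_t+\xi_t$, where $g_t=\nabla F(x_t)$.

> **Algorithm 1 (AdaGradNorm).** For $t=1,\dots,T$:
> $$b_t=\sqrt{b_{t-1}^2+\|\widehat g_t\|^2},\qquad x_{t+1}=x_t-\frac{\eta}{b_t}\widehat g_t .$$

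We write $\mathbb E_t$ for expectation conditional on $\widehat g_1,\dots,\widehat g_{t-1}$, which determine $x_t$ and $b_{t-1}$. The Euclidean norm is $\|\cdot\|$. For a real random variable $X$ we write $\|X\|_2=\sqrt{\mathbb E[X^2]}$. We also write $a^+=\max\{a,0\}$ and $\log^+a=(\log a)^+$. The assumptions are numbered as in Liu et al. (2023).

**1. $\gamma$-quasar convexity:** $\gamma(F(x)-F^*)\le\langle\nabla F(x),x-x^*\rangle$ for all $x$, where $\gamma\in(0,1]$.

**2. Weak $L$-smoothness:** $\|\nabla F(x)\|^2\le 2L(F(x)-F^*)$ for all $x$.

**2'. $L$-smoothness:** $F(y)\le F(x)+\langle\nabla F(x),y-x\rangle+\frac L2\|y-x\|^2$ for all $x,y$.

**3. Unbiased gradient estimate:** $\mathbb E_t[\xi_t]=0$.

**4. Sub-Weibull noise:** $\mathbb E_t\big[\exp\big((\|\xi_t\|/\sigma)^{1/\theta}\big)\big]\le e$, where $\theta>0$. The case $\sigma=0$ means $\xi_t=0$.

Assumption 2' implies Assumption 2, by taking $y=x-\nabla F(x)/L$. Throughout, let

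$$
v_t=x_t-x^*,\qquad D=\|v_1\|,\qquad Q=\sum_{t=1}^T\frac{\|\widehat g_t\|^2}{b_t^2}.
$$

We use three standard facts. First, expanding the update gives

$$
\|v_{t+1}\|^2=\|v_t\|^2-2\eta\frac{\langle\widehat g_t,v_t\rangle}{b_t}+\eta^2\frac{\|\widehat g_t\|^2}{b_t^2}. \tag{2}
$$

Second, $\|\widehat g_t\|^2=b_t^2-b_{t-1}^2$ and $1-1/u\le\log u$ give

$$
b_t-b_{t-1}\le\frac{\|\widehat g_t\|^2}{b_t}\le2(b_t-b_{t-1}),\qquad \frac{\|\widehat g_t\|^2}{b_t^2}\le2\log\frac{b_t}{b_{t-1}}. \tag{3}
$$

Third, for $p>0$ the function $u\mapsto(p+\log u)^p$ is concave on $[1,\infty)$. By Jensen's inequality, every random variable $Y\ge0$ therefore satisfies

$$
\mathbb E[Y^p]\le\big(p+\log\mathbb E[e^Y]\big)^p. \tag{4}
$$

We also use **Doob's inequality** (Doob, 1953): a square-integrable martingale $(N_t)$ satisfies $\big\|\max_{t\le T}|N_t|\big\|_2\le2\|N_T\|_2$.

## 3 Convergence of AdaGradNorm on $\mathbb R^d$ for $\gamma$-quasar convex functions

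In both settings the bound has the form $K(b+2LK)$. The two proofs are independent of each other.

### 3.1 AdaGradNorm

With exact gradients, the single sum $S=\sum_{t=1}^T(F(x_t)-F^*)/b_t$ controls both $Q$ and $b_T$. This gives Theorem 3.1 of Liu et al. (2023) with the same constants and with no quadratic inequality to solve.

**Theorem 3.1.** *Suppose Assumptions 1 and 2 hold and $\xi_t=0$ for all $t$. Then*

$$
\Delta_T\le K_0(b_0+2LK_0),\qquad\text{where}\quad K_0=\frac{D^2}{\gamma\eta}+\frac{2\eta}{\gamma}\log^+\frac{2\eta L}{\gamma b_0}.
$$

*Proof.* Assumption 2 gives $\sum_t\|g_t\|^2/b_t\le2LS$. Hence $b_T\le b_0+2LS$ by (3), and the terms of $Q$ with $b_t>2\eta L/\gamma$ add up to at most $\gamma S/\eta$. The other terms form an initial segment, so by (3) they add up to at most $2\log^+\frac{2\eta L}{\gamma b_0}$. Summing (2) and using Assumption 1,

$$
2\gamma\eta S\le D^2+\eta^2Q\le\gamma\eta K_0+\gamma\eta S .
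$$

Thus $S\le K_0$, and $\Delta_T\le b_TS\le K_0(b_0+2LK_0)$. $\square$

### 3.2 Stochastic AdaGradNorm

Define

$$
R=\max_{t\le T}\|v_t\|,\qquad M=\max_{t\le T}\|\xi_t\|^2,\qquad \nu=\|M\|_2 .
$$

Each step has length at most $\eta$, so $R\le D+\eta T$ and $Q\le T$. Assumptions 1 and 2 give $\|g_t\|\le2LR/\gamma$. These crude bounds serve only to show that all expectations below are finite when $\nu<\infty$.

To bound $R$ through (2), we must handle $\langle\widehat g_t,v_t\rangle/b_t$, whose conditional mean can be negative. Changing $b_t$ to $b_{t-1}$ in the noise part makes this mean nonnegative. One could now split off the noise part as a martingale, but its variance involves $\sum_t\|\xi_t\|^2/b_{t-1}^2$, to which (3) does not apply. We instead keep the two parts together and center their sum.

**Lemma 3.2.** *Suppose Assumptions 1, 2 and 3 hold and $\nu<\infty$. Let $W=Q+M/b_0^2$. Then*

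$$
\|R^2\|_2\le2D^2+66\eta^2\|W\|_2 .
$$

*Proof.* Set

$$
\epsilon_t=\Big(\frac1{b_{t-1}}-\frac1{b_t}\Big)\langle\xi_t,v_t\rangle,\qquad
y_t=\frac{\langle\widehat g_t,v_t\rangle}{b_t}+\epsilon_t=\frac{\langle g_t,v_t\rangle}{b_t}+\frac{\langle\xi_t,v_t\rangle}{b_{t-1}} .
$$

In the last expression, the first term is nonnegative by Assumption 1 and the second has conditional mean zero by Assumption 3. Hence $\mathbb E_t[y_t]\ge0$. The coefficients $1/b_{t-1}-1/b_t$ are nonnegative and sum to at most $1/b_0$, so

$$
\sum_{t=1}^T|\epsilon_t|\le\frac{R\sqrt M}{b_0}\le R\sqrt W,\qquad
\sum_{t=1}^Ty_t^2\le2R^2Q+2\Big(\sum_{t=1}^T|\epsilon_t|\Big)^2\le2R^2W .
$$

Consider the martingale $N_t=\sum_{s\le t}(\mathbb E_s[y_s]-y_s)$. Its increments are orthogonal, and a variance is at most a second moment, so

$$
\mathbb E[N_T^2]\le\sum_{t=1}^T\mathbb E[y_t^2]\le2\,\mathbb E[R^2W].
$$

Since $\mathbb E_t[y_t]\ge0$, we have $-\langle\widehat g_t,v_t\rangle/b_t=\epsilon_t-y_t\le\epsilon_t+N_t-N_{t-1}$. Summing (2) up to each time and taking the maximum gives

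$$
R^2\le D^2+\eta^2W+2\eta R\sqrt W+2\eta\max_{t\le T}|N_t| .
$$

Now take $\|\cdot\|_2$ and apply Doob's inequality, then Cauchy–Schwarz, then AM–GM:

$$
\begin{aligned}
\|R^2\|_2&\le D^2+\eta^2\|W\|_2+(2+4\sqrt2)\,\eta\sqrt{\mathbb E[R^2W]}\\
&\le D^2+\eta^2\|W\|_2+8\eta\sqrt{\|R^2\|_2\|W\|_2}\\
&\le D^2+33\eta^2\|W\|_2+\tfrac12\|R^2\|_2 .
\end{aligned}
$$

Rearranging proves the lemma. $\square$

We can now run the argument for bounded domains, with $\|R^2\|_2$ in place of the squared diameter.

**Theorem 3.3.** *Suppose Assumptions 1, 2 and 3 hold and $\nu<\infty$. Let $\bar b=\big(b_0^2+\sum_{t=1}^T\mathbb E\|\xi_t\|^2\big)^{1/2}$. Then*

$$
\mathbb E[\Delta_T]\le K(\bar b+2LK),\qquad\text{where}\quad
K=\frac{2D^2}{\gamma\eta}+\frac{140\eta}{\gamma}\left(1+\frac{\nu}{b_0^2}+\log\frac{\bar b+280\eta L/\gamma}{b_0}\right).
$$

*Proof.* Multiply (2) by $b_t/(2\eta)$ and sum by parts. With (3), this gives the regret bound

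$$
\sum_{t=1}^T\langle\widehat g_t,v_t\rangle
\le\frac{b_0D^2+\sum_{t=1}^T(b_t-b_{t-1})\|v_t\|^2}{2\eta}+\frac\eta2\sum_{t=1}^T\frac{\|\widehat g_t\|^2}{b_t}
\le b_T\Big(\frac{R^2}{2\eta}+\eta\Big).
$$

By Assumptions 1 and 3, the left side has expectation at least $\gamma\,\mathbb E[\Delta_T]$. Cauchy–Schwarz then yields

$$
\mathbb E[\Delta_T]\le kB,\qquad\text{where}\quad B=\|b_T\|_2,\quad k=\frac{\|R^2\|_2+2\eta^2}{2\gamma\eta}. \tag{5}
$$

By Assumptions 3 and 2,

$$
B^2=\bar b^2+\sum_{t=1}^T\mathbb E\|g_t\|^2\le\bar b^2+2L\,\mathbb E[\Delta_T]\le\bar b^2+2LkB .
$$

Dividing by $B\ge\bar b$ gives $B\le\bar b+2Lk$. It remains to show that $k\le K$.

By (3), $e^Q\le b_T^2/b_0^2$. So (4) with $p=2$ gives $\|Q\|_2\le2+2\log(B/b_0)$. Writing $a=70\eta/\gamma$, we obtain from Lemma 3.2 that

$$
k\le\frac{D^2}{\gamma\eta}+\frac\eta\gamma\big(1+33\|W\|_2\big)\le\frac{D^2}{\gamma\eta}+a\Big(1+\frac\nu{b_0^2}+\log\frac B{b_0}\Big).
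$$

Finally, $B\le\bar b+2Lk\le(\bar b+4La)\big(1+\frac k{2a}\big)$, so

$$
a\log\frac B{b_0}\le a\log\frac{\bar b+4La}{b_0}+\frac k2 .
$$

The last two displays give $k\le K/2+k/2$, as required. $\square$

The tail assumption is needed only to bound $\nu$.

**Corollary 3.4** (Theorem 3.5 of Liu et al., 2023). *Under Assumptions 1, 2', 3 and 4, the bound (1) holds for $T\ge2$ with a polynomial of degree two. The implied constant depends only on $D,L,\gamma,\eta,b_0$ and $\theta$. Assumption 2' may be replaced by Assumption 2.*

*Proof.* For $\sigma>0$, let $Y=\max_{t\le T}(\|\xi_t\|/\sigma)^{1/\theta}$. Then $M^2=\sigma^4Y^{4\theta}$, and bounding a maximum by a sum gives $\mathbb E[e^Y]\le eT$. By (4) with $p=4\theta$,

$$
\nu\le\sigma^2(4\theta+1+\log T)^{2\theta}=O(\sigma^2\log^{2\theta}T).
$$

This also holds for $\sigma=0$. Since $\bar b\le b_0+\sqrt{\nu T}$, Theorem 3.3 gives

$$
\frac{\mathbb E[\Delta_T]}T\le\frac{K(b_0+2LK)}T+K\sqrt{\frac\nu T},\qquad K=O\big(1+\nu+\log(1+\nu T)\big).
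$$

Substituting the bound on $\nu$ yields (1). $\square$

This completes the proof of (1). The next two remarks compare the bounds more closely.

**Remark 3.5** (Dependence on $T$). For $\sigma=0$, $K$ does not depend on $T$ and the rate is $O(1/T)$. For fixed $\sigma>0$, (4) with $p=2\theta$ gives $\mathbb E\|\xi_t\|^2\le\sigma^2(2\theta+1)^{2\theta}$. Hence $\bar b=O(\sqrt T)$, and

$$
\frac{\mathbb E[\Delta_T]}{T}=O\left(\frac{\log^{\max\{1,2\theta\}}T}{\sqrt T}\right).
$$

For sub-Gaussian noise ($\theta=1/2$), this matches the worst-case lower bound $\Omega(\log T/\sqrt T)$ that Ou and Wang (2026, Theorem 3.10) prove for this algorithm on smooth convex functions. Their Theorem 3.8 shows that bounded variance alone permits constant worst-case error. Thus $\nu$ cannot be replaced by a bound on the variance.

**Remark 3.6** (Dependence on the other parameters). Under Assumption 2', the constants inside the proof of Liu et al. depend better on $\gamma$ and $\sigma/b_0$ than our term $2LK^2$ does. This refinement is not part of (1), but their descent calculation also fits our proof. Summing the smoothness inequality along the iterates, then using (3) and Cauchy–Schwarz, gives

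$$
b_T-b_0\le\sum_{t=1}^T\frac{\langle g_t+\xi_t,\widehat g_t\rangle}{b_t}\le\frac{F(x_1)-F^*}{\eta}+\frac{\eta L}2Q+\sqrt{TMQ}.
$$

Let $q=2+2\log\frac{\bar b+2LK}{b_0}$, so that $\|Q\|_2\le q$. Taking $\|\cdot\|_2$ and substituting in (5),

$$
\mathbb E[\Delta_T]\le K\Big(b_0+\frac{F(x_1)-F^*}{\eta}+\frac{\eta Lq}2+\sqrt{T\nu q}\Big).
$$

Like their bound, this has only one factor of $1/\gamma$ and of $\nu/b_0^2$ outside the logarithms.

## 4 Conclusion and Future Work

The expected convergence of AdaGradNorm on $\mathbb R^d$ follows from the classical regret argument once the radius of the trajectory has a small fourth moment. One application of Doob's inequality supplies that moment. The proof uses the fact that a scalar stepsize preserves the sign of $\langle g_t,v_t\rangle$. Coordinate-wise stepsizes need not preserve it, and it would be interesting to find an equally short analysis of stochastic AdaGrad.

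## Appendix A: AdaGrad

Deterministic AdaGrad applies Algorithm 1 to each coordinate separately, starting from $b_{0,j}>0$:

$$
b_{t,j}^2=b_{t-1,j}^2+g_{t,j}^2,\qquad x_{t+1,j}=x_{t,j}-\frac{\eta}{b_{t,j}}g_{t,j}.
$$

Thus (2) and (3) hold in each coordinate. The smoothness assumption is the following.

**2''. Coordinate-wise smoothness:** $F(y)\le F(x)+\langle\nabla F(x),y-x\rangle+\frac12\sum_jL_j(y_j-x_j)^2$ for all $x,y$, where $L_j>0$.

Liu et al. (2023, Section A.3) prove the next bound by unrolling a recursion for the changing metric. We replace the recursion by a single weight, in the spirit of the variable-metric argument of Traoré and Pauwels (2021).

**Theorem A.1.** *Suppose Assumptions 1 and 2'' hold. Let $\beta_j=2\eta L_j/\gamma$ and*

$$
C=\sum_jb_{0,j}+\frac{2(F(x_1)-F^*)}\eta+2\eta\sum_jL_j\log^+\frac{\eta L_j}{b_{0,j}} .
$$

*Then deterministic AdaGrad satisfies*

$$
\Delta_T\le\frac{(C/d)^d}{\prod_jb_{0,j}}\left(\frac{\sum_jb_{1,j}v_{1,j}^2}{\gamma\eta}+\frac{2\eta}\gamma\sum_j(\beta_j-b_{0,j})^+\right).
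$$

*Proof.* Write $\delta_t=F(x_t)-F^*$. Assumption 1 and (2) give

$$
2\gamma\delta_t\le\frac1\eta\sum_jb_{t,j}(v_{t,j}^2-v_{t+1,j}^2)+\eta\sum_j\frac{g_{t,j}^2}{b_{t,j}} .
$$

Minimizing over $y$ in Assumption 2'' shows that $\sum_jg_{t,j}^2/(2L_j)\le\delta_t$. So the indices with $b_{t,j}>\beta_j$ contribute at most $\gamma\delta_t$ to the last term, and we absorb them on the left.

Multiply the resulting inequality by $w_t=\prod_j(b_{0,j}/b_{t,j})\le1$. Both $w_t$ and each $w_tb_{t,j}$ are non-increasing in $t$. Summing over $t$ and using (3) therefore gives

$$
\gamma w_T\Delta_T\le\frac1\eta\sum_jb_{1,j}v_{1,j}^2+2\eta\sum_j(\beta_j-b_{0,j})^+ .
$$

By AM–GM, it now suffices to show that $\sum_jb_{T,j}\le C$. As in Liu et al., sum Assumption 2'' along the iterates:

$$
\sum_{t,j}\frac{g_{t,j}^2}{b_{t,j}}\le\frac{\delta_1}\eta+\sum_{t,j}\frac{\eta L_j\,g_{t,j}^2}{2b_{t,j}^2}.
$$

In the last sum, the terms with $b_{t,j}>\eta L_j$ add up to at most half of the left side. By (3), the others add up to at most $\eta\sum_jL_j\log^+(\eta L_j/b_{0,j})$. The left side is at least $\sum_j(b_{T,j}-b_{0,j})$, again by (3). Hence $\sum_jb_{T,j}\le C$. $\square$
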